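# Incomplete Boolean bases and the size of modal formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two modal languages express the same properties and differ only in their Boolean operators, do they need formulae of about the same size? For complete sets of operators, Berkholz, Kuske and Schwarz found exactly two succinctness classes. We drop completeness and count the classes for every clone in Post's lattice, with $\Diamond$ as the only modal operator.

Over all Kripke structures, the number is 1, 2, 4, 5, 7 or infinite, and each value occurs. Where it is finite, we compare any two bases: either polynomial translations exist or there is an exponential gap. Where it is infinite, as for the clone generated by majority, every finite basis is exponentially less succinct than another basis of the same clone. Over reflexive structures, in contrast, no clone has more than two classes.

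## 1. Introduction

For a finite set $F$ of Boolean functions, let $\mathrm{ML}[F]$ be the modal language built from variables, $F$ and $\Diamond$. Berkholz, Kuske and Schwarz [BKS25] showed that the complete sets $F$ fall into two succinctness classes, according to whether all their functions are locally monotone. Their translations substitute $\top$ and $\bot$ into the available operators. Many fragments of modal logic lack one or both constants. How many succinctness classes does such a fragment have?

In propositional logic, the answer is always one [Ugo87]. Two examples show that modal logic behaves differently, even for monotone operators.

- The functions "at least two of four" and "at least three of four" define exactly the same functions as $\land$ and $\lor$. Yet with these operators, every formula equivalent to
$$y\land\Diamond(y\land\Diamond(y\land\cdots))$$
has size exponential in the nesting depth. The gap vanishes if $\bot$ is added to both languages.
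- The weighted majority $2x+y_1+y_2+y_3\ge3$ is definable from ternary majority. Adding it makes the modal language of majority exponentially more succinct, and a suitable further definable operator does so again, without end.

The expressive power of $\mathrm{ML}[F]$ is determined by the clone that $F$ generates. We therefore count the succinctness classes among the finite bases of each clone. Over all Kripke structures, the result is the following table. The names are recalled in Section 2, and $k\ge2$ is finite.

| Classes | Clones |
|---|---|
| 1 | subclones of $E$, $V$ or $L$; $M$, $M_0$, $S_{11}^k$, $S_{11}$, $S_{10}$, $S_{00}$, $S_{01}$ |
| 2 | $BF$, $R_0$, $D$, $S_1^k$, $S_1$, $S_{12}$, $S_0$, $S_{02}$; $M_1$, $M_2$, $S_{10}^k$ |
| 4 | $S_{12}^k$ |
| 5 | $R_1$, $R_2$ |
| 7 | $D_1$ |
| $\infty$ | $D_2$, $S_0^k$, $S_{00}^k$, $S_{01}^k$, $S_{02}^k$ |

The entry $BF$ is the theorem of [BKS25]. Besides local monotonicity, the table is governed by *vetoes*, that is, arguments that can make a function false although all other arguments are true. In the finite cases, the class of a basis can be read off its truth tables.

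The upper bounds replace the constants by small formulae that lie below and above a given subformula. A small formula above always exists outside the self-dual clones, whereas a small formula below may not. This is why the table is not symmetric under Boolean duality. Reflexivity removes the obstacle, and in the modal logic T every clone has at most two classes. Thus incomplete bases distinguish K from T, although both logics have the same two classes of complete bases.

**Related work.** Pratt [Pra75] studied polynomial translations between complete propositional bases, and Ugol'nikov [Ugo87] obtained them for arbitrary clones. Simulating constants by formulae is a standard device in Post's lattice; see Lewis [Lew79] and Thomas [Tho12].

From [BKS25] we take the idea of representing an operator so that one chosen argument is used once, and the idea of giving a world so many successors that few subformulae $\Diamond\chi$ can be false there. Pfau [Pfa26] extends the gap for bi-implication to further classes of structures and to CTL. Schnoor [Sch14] obtains complicated succinctness orders by varying the modal operators of multi-modal logic, whereas we keep $\Diamond$ fixed. Modal fragments indexed by Post's lattice have been classified for satisfiability [HSS10] and other problems; see the survey [BCGM26]. We know of no earlier count of their succinctness classes.

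## 2. Definitions

**Boolean functions.** We give every function arity at least two by adding dummy arguments. Filling these with a variable changes sizes by a constant factor only. The clone generated by $F$ is $[F]$, and a *basis* of a clone is a finite generating set.

We write $f(x,\bar y)$ to single out an argument, not necessarily the first. The *effects* of this argument are the unary functions $f(\cdot,\bar u)$ for Boolean tuples $\bar u$. Each is one of $\mathrm{id},\neg,0,1$. The argument is *essential* if it has a non-constant effect, *increasing* if $\neg$ is not an effect, and *decreasing* if $\mathrm{id}$ is not an effect. A function is *locally monotone* if each argument is increasing or decreasing. Put $\mu(F)=0$ if all functions in $F$ are locally monotone, and $\mu(F)=1$ otherwise.

**Post's lattice.** We use the names from [BCRV03].

- $BF$ contains all functions. $M$, $D$ and $L$ contain the monotone, self-dual and affine ones.
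- $E$ contains the conjunctions and constants, and $V$ the disjunctions and constants.
- For $a\in\{0,1\}$, $R_a$ contains the functions with $f(a,\dots,a)=a$.
- $S_a^k$ contains the functions such that any $k$ tuples in $f^{-1}(a)$, not necessarily distinct, share a coordinate with value $a$. Also $S_a=S_a^\infty=\bigcap_k S_a^k$.

Further, $R_2=R_0\cap R_1$, $M_i=M\cap R_i$, $D_1=D\cap R_2$, $D_2=D\cap M$, and
$$S_{a1}^k=S_a^k\cap M,\qquad S_{a2}^k=S_a^k\cap R_2,\qquad S_{a0}^k=S_a^k\cap M\cap R_2 .$$

Call a clone *degenerate* if it is contained in $E$, $V$ or $L$. By Post's theorem [Pos41], the other clones are those named in the table. Inspection of this list gives the following for a non-degenerate clone $C$.

- **(P1)** If $C\ne D$, then $\bot\in C$ or $C\subseteq R_1$. Dually, $\top\in C$ or $C\subseteq R_0$.
- **(P2)** If $C\notin\{D,D_1\}$, then $\land\in C$ or $C\subseteq S_0^2$. Dually, $\lor\in C$ or $C\subseteq S_1^2$.

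Call $C$ *wild* if $C\subseteq S_0^2$ and $C\not\subseteq S_0$. The wild clones form the last row of the table.

**Modal logic.** $\mathrm{PL}[F]$ is the $\Diamond$-free part of $\mathrm{ML}[F]$. The size $|\varphi|$ counts the nodes of the syntax tree. Equivalence refers to all pointed Kripke structures unless stated otherwise. The languages $\mathrm{ML}[F]$ and $\mathrm{ML}[G]$ are equally expressive exactly if $[F]=[G]$; for necessity, evaluate in one-point reflexive structures.

Write $F\preceq G$ if every formula of $\mathrm{ML}[F]$ has an equivalent in $\mathrm{ML}[G]$ of polynomial size. Bases with $F\preceq G\preceq F$ lie in the same *succinctness class*. There is an *exponential gap from $F$ to $G$* if some formulae $\varphi_n\in\mathrm{ML}[F]$ of size $O(n)$ have only equivalents of size $2^{\Omega(n)}$ in $\mathrm{ML}[G]$.

We use three published results. Let $\mathrm{DMor}=\{\neg,\land,\lor,\top,\bot\}$.

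**Fact A** [BKS25, Theorem 3.12]. *Let $G\ni\top,\bot$ be complete. For each argument of $\neg$, $\land$ or $\lor$, some $\mathrm{PL}[G]$-formula defines the function and uses that argument at most once. If $\mu(G)=1$, the same holds for $\leftrightarrow$.*

**Fact B** [BKS25, Theorem 3.2 and Lemma 4.2]. *If $G$ is finite and $\mu(G)=0$, then $G\preceq\mathrm{DMor}$. Let $\chi_0=p_0\land\Diamond\neg p_0$ and $\chi_{n+1}=p_{(n+1)\bmod2}\land(p\leftrightarrow\Diamond\chi_n)$. Every $\mathrm{ML}[\mathrm{DMor}]$-formula equivalent to $\chi_n$ over reflexive structures has size at least $2^n$.*

**Fact C** [Ugo87]. *If $F$ and $G$ are bases of the same clone, every $\mathrm{PL}[F]$-formula has an equivalent of polynomial size in $\mathrm{PL}[G]$.*

**Vetoes.** Let $F\subseteq R_1$. An argument of $f\in F$ is a *veto* if $f(0,\bar1)=0$, that is, if $f(\cdot,\bar1)=\mathrm{id}$. Let $\mathrm{Eff}(F)$ be the monoid generated under composition by all effects of all vetoes in $F$. Put
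$$\nu(F)=\begin{cases}0&\text{if }\mathrm{Eff}(F)\subseteq\{\mathrm{id},1\},\\ 1&\text{if }\mathrm{Eff}(F)=\{\mathrm{id},\neg\},\\ 2&\text{if }0\in\mathrm{Eff}(F).\end{cases}$$
These cases are exhaustive because $\neg\circ1=0$. The set $F$ is *rigid* if all essential arguments of its functions are vetoes. For $F\not\subseteq R_1$ we put $\nu(F)=2$. A *dual veto* of $f\in R_0$ is an argument with $f(1,\bar0)=1$.

**Lemma 2.1.** *Let $G\subseteq R_1$.*

1. *Let $\gamma(x,\bar y)\in\mathrm{PL}[G\cup\{\top\}]$ use $x$ at most once. Then $\gamma(0,\bar1)=0$ if and only if $x$ occurs and its path to the root passes only through vetoes. In this case all effects of $x$ in $\gamma$ belong to $\mathrm{Eff}(G)$. Conversely, every element of $\mathrm{Eff}(G)$ is an effect of $x$ in such a formula over $G$.*
2. *If $G\subseteq S_0^2$, then $g(x,\bar y)\ge x$ for every veto $x$ of $g\in G$. Hence $\nu(G)=0$.*
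3. *If $G\subseteq S_1^2$, then every veto of a function in $G$ other than a projection has the effect $0$. Hence $\nu(G)\ne1$.*
4. *If $[G]$ is non-degenerate and $\nu(G)<2$, then $G$ is not rigid.*

*Proof.* (1) At $\bar y=\bar1$, all subformulae without $x$ are true. So the value $0$ reaches the root exactly if it passes only through vetoes. For the converse, nest the required functions and put fresh variables into their other arguments.

(2) Every zero of $g$ shares a coordinate of value $0$ with the zero $(0,\bar1)$.

(3) If $g(1,\bar0)=0$, the effect at $\bar0$ is $0$. Otherwise $g\le x$, so all effects are $\mathrm{id}$ or $0$. They are all $\mathrm{id}$ only for the projection.

(4) Suppose $G$ is rigid. If $\nu(G)=1$, all its functions are affine. If $\nu(G)=0$, every veto $x$ satisfies $g\ge x$. Then no function has two vetoes, so none has two essential arguments. In both cases $[G]$ is degenerate. ∎

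For a basis of $D_1$, self-duality gives $0\in\mathrm{Eff}(G)$ if and only if $1\in\mathrm{Eff}(G)$. If such a basis is rigid, then $\mathrm{Eff}(G)$ contains all four unary functions. Indeed, it contains $0$ by (4), and without $\neg$ the basis would be monotone.

## 3. Clones that are not wild have at most seven succinctness classes

**Theorem 3.1.** *Let $F$ and $G$ be bases of a clone $C$ that is not wild.*

1. *If $C$ is degenerate, then $F\preceq G$.*
2. *If $C$ is non-degenerate and $C\ne D_1$, then $F\preceq G$ if and only if $\mu(F)\le\mu(G)$ and $\nu(F)\le\nu(G)$.*
3. *If $C=D_1$, then $F\preceq G$ if and only if all of the following hold:*
   - *$\mu(F)\le\mu(G)$;*
   - *$\mathrm{Eff}(F)\subseteq\mathrm{Eff}(G)$;*
   - *if $G$ is rigid, then $F$ is rigid or $\mu(F)=0$.*

*Whenever $F\preceq G$ fails, there is an exponential gap from $F$ to $G$.*

The proof is completed in Section 3.5. We first derive the numbers.

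**Corollary 3.2.** *The clones that are not wild have the numbers of succinctness classes shown in the table.*

*Proof.* We determine which values of the invariants occur for non-degenerate $C$. Let $t_k$ be the function "at least $k$ of $k+1$".

Monotone clones have only $\mu=0$. Every other non-degenerate clone, wild or not, has a basis with $\mu=0$:

- $\mathrm{DMor}$, $\{\lor,x\land\neg y\}$, $\{\land,\to\}$ and $\{\lor,x\land(y\to z)\}$ for $BF$, $R_0$, $R_1$ and $R_2$;
- $\{t_2,\neg\}$ and $\{t_2(x,y,\neg z)\}$ for $D$ and $D_1$;
- $x\land\neg y$ for $S_1^k$ and $x\land(y\to z)$ for $S_{12}^k$, together with $t_k$ if $k$ is finite;
- the duals of these for $S_0^k$ and $S_{02}^k$.

Adding one of $x\land(y\leftrightarrow z)$, $x\lor(y\oplus z)$ and $x\oplus y\oplus z$ gives a basis of the same clone with $\mu=1$.

The value of $\nu$ is always $2$ if $C\not\subseteq R_1$, and always $0$ if $C\subseteq S_0$. It is always $2$ for $S_{10}$ and $S_{12}$. There, each function lies below one of its arguments, this argument is a veto, and Lemma 2.1(3) applies.

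The remaining clones are $M_1$, $M_2$, $S_{10}^k$, $S_{12}^k$, $R_1$, $R_2$ and $D_1$, with $k$ finite. Each contains some $t_k$. Substitute copies of $t_k$ on disjoint variables into all arguments of the functions of a basis. This removes all vetoes and preserves $\mu$. It also preserves the clone, since identifying variables recovers the old functions.

Except in $D_1$, adding $\land$ now gives $\nu=2$ without changing $\mu$. The value $\nu=1$ forces $\mu=1$. By monotonicity and Lemma 2.1(3), it is possible only in $R_1$, $R_2$ and $D_1$. It is obtained there by adding $x\oplus y\oplus z$ to a veto-free basis. This gives two classes for $M_1$, $M_2$ and $S_{10}^k$, four for $S_{12}^k$, and five for $R_1$ and $R_2$.

For $D_1$ there are seven possibilities:

- $\mathrm{Eff}=\{\mathrm{id}\}$ or $\mathrm{Eff}=\{\mathrm{id},0,1\}$, each with either value of $\mu$;
- $\mathrm{Eff}=\{\mathrm{id},\neg\}$;
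- the full monoid, with a rigid or a non-rigid basis.

The six non-rigid ones arise from veto-free bases by adding $t_2(x,y,\neg z)$, $x\oplus y\oplus z$, both or neither. For the last, take the five-ary function that is true when exactly one, two or five arguments are true. It lies in $D_1$ and is neither monotone nor affine, so it generates $D_1$. All its arguments are vetoes. ∎

The proof of Theorem 3.1 has four steps.

**Step 1 (Section 3.1).** Small formulae below and above each subformula can take over the role of the constants.

**Step 2 (Section 3.2).** We construct such formulae.

**Step 3 (Section 3.3).** We treat the cases that this construction misses, namely $D_1$ and bases with $\nu=1$.

**Step 4 (Section 3.4).** We prove the exponential gaps.

### 3.1. Helpers yield polynomial translations

The following estimate is a variant of the argument behind [BKS25, Proposition 3.10].

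**Lemma 3.3.** *Let $c,N\ge1$. Suppose that a function $s$ on the subformulae of $\varphi$ satisfies $s(p)\le N$, $s(\Diamond\alpha)\le s(\alpha)+N$, and*
$$s(f(\alpha_1,\dots,\alpha_k))\le s(\alpha_i)+c\sum_{j\ne i}s(\alpha_j)+N$$
*for a largest argument $\alpha_i$. Then $s(\varphi)\le N|\varphi|^c$.*

*Proof.* Use induction. The cases of variables and $\Diamond$ are immediate. With $n_j=|\alpha_j|$ and $n=1+\sum_jn_j$, convexity gives
$$n^c-n_i^c\ \ge\ c\,n_i^{c-1}(n-n_i)\ \ge\ 1+c\sum_{j\ne i}n_j^c .\qquad∎$$

When translating $\varphi\in\mathrm{ML}[F]$, we call a formula of $\mathrm{ML}[G]$ a *helper* if its size is polynomial in $|\varphi|$. The polynomial may depend on $F$ and $G$ only. By Lemma 3.3, a recursive translation shows $F\preceq G$ as soon as the following holds.

**(∗)** Every subformula $f(\alpha_1,\dots,\alpha_k)$ is, for each $i$, equivalent to some $\omega(\alpha_1,\dots,\alpha_k,\bar\eta)$. Here $\bar\eta$ consists of helpers, and $\omega\in\mathrm{PL}[G]$ has bounded size and uses its $i$-th variable at most once.

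An inessential argument causes no difficulty, since it can be replaced by another argument.

**Lemma 3.4.** *Any two bases of a degenerate clone $C$ lie in the same class.*

*Proof.* We verify (∗) for an essential argument $x$ of $f$. If no function in $G$ has two essential arguments, then $f$ is $x$ or $\neg x$, and in the latter case $G$ contains a negation.

Otherwise let the first two arguments of $g\in G$ be essential. If $C\subseteq E$, then $g(x,y,\dots,y)=x\land y$, and $f$ is $x$ or $x\land a(\bar y)$ with $a\in C$. The case $C\subseteq V$ is dual. If $C\subseteq L$, then for any variable $z$,
$$f(x,\bar y)=g\bigl(x,\ g(f(z,\bar y),z,\dots,z),\ z,\dots,z\bigr).$$
The second argument does not contain $x$ and can be written over $G$. ∎

From now on $C$ is non-degenerate and $G$ is a basis of $C$.

**Lemma 3.5.**

1. *Let $f\in C$, and suppose that $f$ is locally monotone or $\mu(G)=1$. For every argument $x$ of $f$, some $\omega\in\mathrm{PL}[G]$ uses $x$ at most once and satisfies $\omega(x,\bar y,0,1)=f(x,\bar y)$.*
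2. *If $G\subseteq R_1$ is not rigid, some $\kappa\in\mathrm{PL}[G]$ uses $x$ once and satisfies $\kappa(x,0,1)=x$ and $\kappa(x,1,1)=1$.*

*Proof.* (1) It suffices to work over $G\cup\{\top,\bot\}$ and then replace the constants by two variables. Put $f_a=f(a,\bar y)$. If $x$ is increasing, then $f=(x\land f_1)\lor f_0$. If it is decreasing, then $f=(\neg x\land f_0)\lor f_1$. In all cases,
$$f=\bigl(\neg f_0\leftrightarrow(x\land(f_0\oplus f_1))\bigr).$$
If $C\not\subseteq M$, then $G\cup\{\top,\bot\}$ is complete by Post's criterion, and Fact A applies.

If $C\subseteq M$, take $g\in G\setminus E$. It has a maximal zero with at least two coordinates equal to $0$. Fixing all coordinates but two of these gives $\lor$. Dually, a function in $G\setminus V$ gives $\land$. The first expression for $f$ now suffices.

(2) Take an essential argument of some $g\in G$ that is not a veto, and a tuple $\bar u$ at which its effect is not constant. Replace the entries $0$ and $1$ of $\bar u$ by variables $l$ and $h$. The resulting formula has the effect $\mathrm{id}$ or $\neg$ at $(l,h)=(0,1)$, and the effect $1$ at $(1,1)$. Apply it twice. ∎

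Let $\psi=f(\alpha_1,\dots,\alpha_k)$. A *lower helper* for $\psi$ is a helper $\lambda\models\psi$ that satisfies one of these conditions:

- **(L1)** $\lambda\equiv\bot$;
- **(L2)** $G\subseteq R_1$, and $\lambda$ entails every $\alpha_j$;
- **(L3)** $G\subseteq R_1$, and $G$ is not rigid.

Dually, an *upper helper* is a helper $\eta$ with $\psi\models\eta$ that satisfies one of these:

- **(U1)** $\eta\equiv\top$;
- **(U2)** $G\subseteq R_0$, and every $\alpha_j$ entails $\eta$;
- **(U3)** $G\subseteq R_0$, and some essential argument in $G$ is not a dual veto.

**Lemma 3.6.** *Let $F$ be a basis of $C$ with $\mu(F)\le\mu(G)$. If $C=D$, or if all subformulae $f(\bar\alpha)$ have lower and upper helpers, then $F\preceq G$.*

*Proof.* Take $\omega$ from Lemma 3.5(1). If $C=D$, self-duality gives $\omega(x,\bar y,1,0)=f(x,\bar y)$ as well. Hence the helpers $\neg p$ and $p$, written over $G$, establish (∗).

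Otherwise start with $\omega(\bar\alpha,\lambda,\eta)$. In case (U3), apply to it the dual of $\kappa$, which has the effect $\mathrm{id}$ at $(0,1)$ and the effect $0$ at $(0,0)$. Then, in case (L3), apply $\kappa$. Both take $\lambda,\eta$ as their last arguments. Consider the value of $(\lambda,\eta)$ in a world.

- At $(0,1)$ the result is correct by construction. The value $(1,0)$ is impossible.
- At $(1,1)$, $\psi$ is true. So is the result, either because of $\kappa$ or because all inputs are true and $G\subseteq R_1$.
- At $(0,0)$, $\psi$ is false and $G\subseteq R_0$. The value before $\kappa$ is $0$ by the dual argument, and $\kappa(0,0,0)=0$.

Thus (∗) holds. ∎

### 3.2. Constructing the helpers

If $\land\in C$, a conjunction of polynomially many helpers is a helper: arrange it as a balanced tree and substitute a fixed $G$-formula for $\land$. The same holds for $\lor$.

**Proposition 3.7.** *Let $F$ and $G$ be bases of a non-degenerate clone $C\notin\{D,D_1\}$.*

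1. *Upper helpers always exist.*
2. *Lower helpers exist if $C$ is not wild and $\nu(G)=2$ or $\nu(F)=0$.*

*Proof.* Let $\psi=f(\bar\alpha)$ have size $n$.

(1) If $\top\in C$, use $\top$. Otherwise $C\subseteq R_0$ by (P1). If $\lor\in C$, take the disjunction of all $\Diamond^dq$, where $d\le n$ and $q$ is a variable of $\psi$. Where it is false, $\psi$ and all $\alpha_j$ are false, so (U2) holds.

By (P2), the remaining case is $C\subseteq S_1^2$. Here (U3) holds by the duals of Lemma 2.1(2) and (4). Let $g^\uparrow(\bar a)=\max_{\bar b\le\bar a}g(\bar b)$. For $g\in C$, the definitions of the clones in question give $g^\uparrow\in C$. Define
$$\theta_d(q)=\Diamond^dq,\qquad\theta_d(\Diamond\alpha)=\theta_{d+1}(\alpha),\qquad\theta_d(g(\bar\beta))=g^\uparrow(\theta_d(\beta_1),\dots,\theta_d(\beta_k)).$$
By induction, $\Diamond^d\alpha\models\theta_d(\alpha)$. For the last clause, take a world $d$ steps away in which $g(\bar\beta)$ holds. Every $\beta_j$ true in that world makes $\theta_d(\beta_j)$ true in the initial world.

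Thus $\psi\models\theta_0(\psi)$. The formula $\theta_0(\psi)$ is a propositional formula of size at most $n$ in the atoms $\Diamond^dq$, over a fixed finite subset of $C$. Fact C turns it into a helper.

(2) If $\bot\in C$, use $\bot$. Otherwise $C\subseteq R_1$.

Suppose first that $\nu(G)=2$. Then $\land\in C$ by Lemma 2.1(2) and (P2). Let $P$ be the conjunction of the variables of $\psi$, and put
$$\beta_0=P,\qquad\beta_{m+1}=P\land\Diamond\beta_m .$$
By induction, $\beta_m$ entails every formula over $R_1$ in these variables of modal depth at most $m$. So $\beta_n$ satisfies (L2), provided that it can be written over $G$ in polynomial size.

Since $0\in\mathrm{Eff}(G)$, Lemma 2.1(1) gives $\gamma\in\mathrm{PL}[G]$ that uses $x$ once and satisfies $\gamma(x,1,1)=x$ and $\gamma(x,0,1)=0$. Let $h_m=\top$ if $\top\in C$. Otherwise let $h_m=\Diamond^{m+1}q$ for a variable $q$ of $\psi$. In both cases $\Diamond\beta_m\models h_m$. Then
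$$\beta_{m+1}\equiv\gamma(\Diamond\beta_m,\ P\land h_m,\ h_m).$$
Indeed, this is immediate where $h_m$ is true. Where it is false, all three inputs are false and $C\subseteq R_0$. Each step adds only a polynomial to the size.

Suppose now that $\nu(G)<2$ and $\nu(F)=0$. Then (L3) holds by Lemma 2.1(4). Put $\lambda(q)=q$ and $\lambda(\Diamond\alpha)=\Diamond\lambda(\alpha)$.

If $C\subseteq S_0$, every $g\in F$ lies above some argument $x_j$, and we put $\lambda(g(\bar\beta))=\lambda(\beta_j)$. Otherwise $\land\in C$, because $C$ is not wild. For a largest argument $\beta_i$, put
$$\lambda(g(\bar\beta))=\begin{cases}\lambda(\beta_i)&\text{if the $i$-th argument is a veto,}\\ \bigwedge_{j\ne i}\lambda(\beta_j)&\text{otherwise.}\end{cases}$$
In the first case $g\ge x_i$, since $\nu(F)=0$. In the second, $g$ is true whenever all other arguments are true. So $\lambda(\psi)\models\psi$ by induction. Writing the conjunctions as fixed $G$-formulae gives polynomial size by Lemma 3.3. ∎

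### 3.3. Translations for the remaining cases

**Lemma 3.8.** *Let $G$ be a basis of $C\in\{R_1,R_2,D_1\}$, and let $x$ be an argument of $f\in C$. Suppose that one of the following holds.*

1. *The argument $x$ is a veto, and all its effects belong to $\mathrm{Eff}(G)$.*
2. *It is not a veto, $G$ is not rigid, and $f$ is locally monotone or $\mu(G)=1$.*

*Then some $\omega(x,\bar y,h)\in\mathrm{PL}[G]$ uses $x$ at most once and satisfies $\omega(x,\bar y,1)=f(x,\bar y)$. If $C=D_1$, the equality also holds for $h=0$.*

*Proof.* Every function $a(\bar y)\in R_1$ is the restriction to $h=1$ of a function in $C$. Take $h\land a(\bar y)$, or the self-dual extension if $C=D_1$. We may therefore use any such $a$ as a side input.

(1) Fix $\bar u\ne\bar1$. The effect $f(\cdot,\bar u)$ is a composition of effects $g(\cdot,\bar v)$ of vetoes in $G$. For each of them, choose side inputs that take the value $\bar v$ at $\bar y=\bar u$ and the value $\bar1$ elsewhere. The composition acts as $f(\cdot,\bar u)$ at $\bar u$ and as the identity elsewhere. Compose these formulae over all $\bar u\ne\bar1$.

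(2) Let $l$ be the conjunction of $\bar y$, and take $\omega'$ and $\kappa$ from Lemma 3.5. The formula $\kappa(\omega'(x,\bar y,l,h),l,h)$ is correct at $h=1$, both for $\bar y\ne\bar1$ and for $\bar y=\bar1$.

The last assertion follows from self-duality. ∎

A rigid basis cannot ignore its input when all side inputs are true. For locally monotone operators, helpers overcome this restriction.

For a basis $G$ of $D_1$, let $\zeta(\eta_0;\eta_1,\dots,\eta_r)$ have the value of $\eta_0$ if all entries agree, and the opposite value otherwise. For $r=2$ this is a function in $D_1$. A balanced tree of copies of it shows that $\zeta$ turns polynomially many helpers into a helper.

**Lemma 3.9.** *Let $F$ and $G$ be bases of $D_1$, where $\mu(F)=0$ and $G$ is rigid. Then $F\preceq G$.*

*Proof.* The monoid $\mathrm{Eff}(G)$ is full. By Lemma 3.8(1), any fixed function in $D_1$ can therefore be written over $G$ so that a chosen veto is used once. We do this with the auxiliary functions below.

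Fix $\varphi\in\mathrm{ML}[F]$ and one of its variables $p$. The *$m$-profile* of a world lists the values of all $\Diamond^dq$, where $0\le d\le m$ and $q$ is a variable of $\varphi$. Let $\zeta_m$ be $\zeta$ applied to $p$ and these formulae. Let $\zeta'_m$ be $\zeta$ applied to $\Diamond p$ and those with $d\ge1$. Thus $p$ agrees with $\zeta_m$ exactly if the profile is constant. If the profile is $\bar0$, all formulae over $D_1$ in these variables of modal depth at most $m$ are false.

For each subformula $\alpha$ of modal depth at most $m\le|\varphi|$, we construct $\lambda_m(\alpha),\upsilon_m(\alpha)\in\mathrm{ML}[G]$ of modal depth at most $m$ such that:

- $\lambda_m(\alpha)\models\alpha$;
- $\alpha$ implies $\upsilon_m(\alpha)$ in every world whose $m$-profile is not $\bar1$.

For a variable, take the variable itself. Put $\lambda_m(\Diamond\alpha)=\Diamond\lambda_{m-1}(\alpha)$ and
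$$\upsilon_m(\Diamond\alpha)=o\bigl(\Diamond\upsilon_{m-1}(\alpha),\,p,\,\zeta_m,\,\Diamond p,\,\zeta'_m\bigr).$$
Here $o(x,a,z,a',z')$ is $a'$ if $a\ne z$ and $a'=z'$, and is $x$ otherwise. It belongs to $D_1$, and $x$ is a veto.

To check this step, suppose that $\Diamond\alpha$ holds and the profile is not $\bar1$. Then the profile is not constant. If its part with $d\ge1$ is constant, that part is $\bar1$, and $o$ returns $1$. Otherwise no successor has $(m-1)$-profile $\bar1$, so $\Diamond\upsilon_{m-1}(\alpha)$ holds.

For $f(\alpha_1,\dots,\alpha_k)$ with largest argument $\alpha_i$, define
$$f^*(\bar x,\bar l,a,z)=\begin{cases}f(\bar x)&\text{if }a\ne z,\\ x_i\land\bigwedge_{j\ne i}l_j&\text{if }a=z=1,\\ x_i\lor\bigvee_{j\ne i}l_j&\text{if }a=z=0.\end{cases}$$
Again $f^*\in D_1$, and $x_i$ is a veto. Substitute $p$ for $a$, $\zeta_m$ for $z$, and $\lambda_m(\alpha_j)$ for $l_j$. To obtain $\lambda_m(f(\bar\alpha))$, substitute $\lambda_m(\alpha_j)$ for the increasing $x_j$ and $\upsilon_m(\alpha_j)$ for the other $x_j$, which are decreasing. To obtain $\upsilon_m(f(\bar\alpha))$, exchange these two choices.

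At non-constant profiles, both requirements follow from local monotonicity. At profile $\bar0$, all formulae involved are false. At profile $\bar1$, suppose that $\lambda_m(f(\bar\alpha))$ holds. Then all $\alpha_j$ with $j\ne i$ hold. If $x_i$ is increasing, $\alpha_i$ holds too, and hence so does $f(\bar\alpha)$. If $x_i$ is decreasing, $f(\bar\alpha)$ holds whatever the value of $\alpha_i$.

By Lemma 3.3, applied to the maximal size of $\lambda_m(\alpha)$ and $\upsilon_m(\alpha)$ over all $m$, these formulae are helpers.

Finally, let $f'(x,\bar y,l,a,z)$ be $x$ if all its other arguments agree, and $f(x,\bar y)$ otherwise. This function lies in $D_1$ and has the veto $x$. With $m=|\varphi|$, every subformula $f(\alpha,\bar\beta)$ satisfies
$$f(\alpha,\bar\beta)\equiv f'(\alpha,\bar\beta,\lambda_m(\alpha),p,\zeta_m).$$
Indeed, if all side inputs are true, then so is $\alpha$. If all are false, the profile is $\bar0$ and $\alpha$ is false. This proves (∗). ∎

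### 3.4. Exponential gaps

**Proposition 3.10.** *Let $F$ and $G$ be bases of a non-degenerate clone with $\mu(F)>\mu(G)$. There is an exponential gap from $F$ to $G$, even over reflexive structures.*

*Proof.* The set $F\cup\{\top,\bot\}$ is complete. By Fact A, the formula $\chi_n$ from Fact B can be written over this set in size $O(n)$. Replace the constants by two new variables to obtain $\chi'_n\in\mathrm{ML}[F]$.

Take an equivalent of $\chi'_n$ in $\mathrm{ML}[G]$ and put the constants back. By Fact B, this yields an equivalent of $\chi_n$ in $\mathrm{ML}[\mathrm{DMor}]$ with only polynomial growth. The latter has size at least $2^n$. ∎

The other gaps use one family of structures. Let $G\subseteq R_1$ and $c(x,y_1,\dots,y_m)\in[G]$. The *chain of $c$* is
$$\varphi_0=y_1,\qquad\varphi_{n+1}=c(\Diamond\varphi_n,\bar y).$$
When looking for equivalent formulae, we may assume that only the variables $\bar y$ occur.

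Let $\mathbf0$ and $\mathbf1$ be reflexive points in which all variables are false and true, respectively. Write $(\bar u,S)$ for a world with valuation $\bar u$ and successor set $S$. Define
$$W_0=\{\mathbf0,\mathbf1\},\qquad W_{n+1}=W_0\cup\{(\bar u,S):\bar u\in\{0,1\}^m,\ S\subseteq W_n\},$$
and let $Z_n$ be the set of worlds of $W_n$ in which $\varphi_n$ is false.

An *$n$-minorant* is a formula of $\mathrm{ML}[G]$ that is false throughout $Z_n$. Let $s_n$ be the least size of one. Every equivalent of $\varphi_n$ in $\mathrm{ML}[G]$ has size at least $s_n$. The *children* of $\psi$ are the occurrences $\chi$ such that $\Diamond\chi$ occurs in $\psi$ outside the scope of any $\Diamond$.

At $(\bar u,Z_n)$, a formula $\Diamond\chi$ is false exactly if $\chi$ is an $n$-minorant. At $(\bar u,\{\mathbf1\})$, every $\Diamond\chi$ over $G$ is true. The values of $\varphi_{n+1}$ in these two worlds are $c(0,\bar u)$ and $c(1,\bar u)$.

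Suppose that an $(n+1)$-minorant $\psi$ has at most one child $\chi$ that is an $n$-minorant. Replace this $\Diamond\chi$ by $x$, and the other outermost $\Diamond$-subformulae by $\top$. The result $\psi^\circ\in\mathrm{PL}[G\cup\{\top\}]$ uses $x$ at most once. Writing $\psi(w)$ for the truth value at $w$, we have
$$\psi^\circ(0,\bar u)=\psi(\bar u,Z_n),\qquad\psi^\circ(1,\bar u)=\psi(\bar u,\{\mathbf1\}),\qquad\psi^\circ\le c.\tag{1}$$

**Lemma 3.11.** *If no $\gamma\in\mathrm{PL}[G\cup\{\top\}]$ that uses $x$ at most once satisfies $\gamma\le c$, then $s_n\ge2^n$.*

*Proof.* By (1), every $(n+1)$-minorant has two children that are $n$-minorants. ∎

**Proposition 3.12.** *If $F$ and $G$ are bases of the same clone and $\nu(F)>\nu(G)$, there is an exponential gap from $F$ to $G$.*

*Proof.* The clone is contained in $R_1$. Let $e$ be the unary function $0$ if $\nu(F)=2$, and $\neg$ if $\nu(F)=1$. No element of $\mathrm{Eff}(G)$ lies pointwise below $e$.

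Lemma 2.1(1) gives $c\in\mathrm{PL}[F]$ that uses $x$ once, with $c(0,\bar1)=0$ and $c(\cdot,\bar u)=e$ for some $\bar u$. Its chain has linear size over $F$. A formula $\gamma\le c$ as in Lemma 3.11 would satisfy $\gamma(0,\bar1)=0$. Then $\gamma(\cdot,\bar u)$ would be an element of $\mathrm{Eff}(G)$ below $e$. So Lemma 3.11 applies. ∎

For $D_1$ we need two more functions from this clone:
$$c_1(x,y_1,y_2,y_3)=x\oplus y_1\oplus y_2,\qquad c_2(x,\bar y)=\begin{cases}y_1&\text{if }y_1=y_2=y_3,\\ c_1(x,\bar y)&\text{otherwise.}\end{cases}$$

**Lemma 3.13.** *Let $G$ be a basis of $D_1$. Suppose that $c=c_1$ and $\neg\notin\mathrm{Eff}(G)$, or that $c=c_2$ and $G$ is rigid. Then $s_n\ge2^{\lfloor n/3\rfloor}$.*

*Proof.* In both cases $x$ has the effect $\mathrm{id}$ at $\bar a=110$ and the effect $\neg$ at $\bar b=100$.

Call a world a *path* if it is built from $\mathbf0$ or $\mathbf1$ using singleton successor sets. Complementing all valuations on a path complements the value of every formula over $D_1$. Hence an $n$-minorant agrees with $\varphi_n$ on all paths in $W_n$.

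In particular, an $(n+1)$-minorant is true at $(\bar a,\{\mathbf1\})$ and false at $(\bar a,Z_n)$. So it has a child that is an $n$-minorant, and $s_{n+1}>s_n$.

Let $n\ge2$, and let $\psi$ be an $(n+1)$-minorant. We show $|\psi|\ge2s_{n-2}$. Put
$$v=(\bar b,Z_{n-1}),\qquad v'=(\bar b,\{\mathbf1\}).$$
The formula $\varphi_n$ is true at $v$ and false at $v'$. Therefore $\psi$ is false at $(\bar b,\{v\})$ and true at the path $(\bar b,\{v'\})$. So some child $\chi$ of $\psi$ distinguishes $v$ from $v'$. It follows that $\chi$ has a child that is an $(n-1)$-minorant.

If $\chi$ is not an $n$-minorant, then $\psi$ has another child that is, and $|\psi|\ge2s_{n-1}$. So assume that $\chi$ is an $n$-minorant. It is then false at $v'$ and true at $v$.

*Case 1: $c=c_1$.* Suppose that only one child of $\chi$ is an $(n-1)$-minorant. By (1), $\chi^\circ(0,\bar1)=0$ and $\chi^\circ(\cdot,\bar b)=\neg$. Lemma 2.1(1) gives $\neg\in\mathrm{Eff}(G)$, a contradiction. Hence $|\psi|\ge2s_{n-1}$.

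*Case 2: $c=c_2$.* The world $w=(\bar1,Z_{n-2})$ satisfies $\varphi_{n-1}$. So $\chi$ is false at $(\bar b,Z_{n-1}\cup\{w\})$, while it is true at $v$. Thus some child $\xi$ of $\chi$ is an $(n-1)$-minorant that is true at $w$.

Suppose that only one child of $\xi$ is an $(n-2)$-minorant. Since $\xi^\circ(\cdot,\bar a)=\mathrm{id}$, the path from $x$ to the root of $\xi^\circ$ passes only through essential arguments. By rigidity these are vetoes. Then $\xi(w)=\xi^\circ(0,\bar1)=0$, a contradiction. So $\xi$ has two such children, and $|\psi|\ge2s_{n-2}$. ∎

### 3.5. Proof of Theorem 3.1

Part (1) is Lemma 3.4.

In part (2), Propositions 3.10 and 3.12 give the gaps. Conversely, assume both inequalities. If $C=D$, use Lemma 3.6. If $C\ne D$ and $\nu(G)=2$ or $\nu(F)=0$, combine it with Proposition 3.7.

It remains to treat $\nu(F)=\nu(G)=1$. Then $C\in\{R_1,R_2\}$, $\mu(G)=1$, and $G$ is not rigid. So Lemma 3.8 applies to every argument of every function in $F$. Substitute for $h$ the upper helper from Proposition 3.7, which satisfies (U1) or (U2). Where it is true, the resulting formula is correct. Where it is false, all inputs are false and $C\subseteq R_0$. Hence (∗) holds.

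In part (3), assume the three conditions. If $G$ is not rigid or $F$ is rigid, Lemma 3.8 applies to every essential argument in $F$. It gives (∗) with a variable in place of $h$. Otherwise Lemma 3.9 applies.

Now suppose that a condition fails.

- If $\mu(F)>\mu(G)$, use Proposition 3.10.
- If a constant lies in $\mathrm{Eff}(F)\setminus\mathrm{Eff}(G)$, then $\nu(F)=2>\nu(G)$. Use Proposition 3.12.
- If $\neg\in\mathrm{Eff}(F)\setminus\mathrm{Eff}(G)$, the chain of $c_1$ has linear size over $F$ by Lemma 3.8(1). Use Lemma 3.13.
- If $G$ is rigid, $F$ is not, and $\mu(F)=1$, the chain of $c_2$ has linear size over $F$ by Lemma 3.8(2). Use Lemma 3.13 again. ∎

## 4. Infinitely many classes in K, at most two in T

### 4.1. Wild clones have no most succinct basis

**Theorem 4.1.** *Let $G$ be a basis of a wild clone $C$. There is $c\in C$ with an exponential gap from $G\cup\{c\}$ to $G$. Consequently, $C$ has infinitely many succinctness classes.*

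*Proof.* Let $k\ge2$ be maximal with $C\subseteq S_0^k$. Then $S_{00}^k\subseteq C$, or $k=2$ and $C=D_2$. Let $r$ be the largest arity in $G$, and put $N=(r-1)(k-1)+1\ge k$.

Take a variable $y_A$ for each $(k-1)$-element subset $A$ of $\{1,\dots,N\}$. For $1\le j\le N$, let $\bar u^j$ assign $0$ to $y_A$ exactly if $j\in A$. Any $k-1$ of these tuples share a coordinate of value $0$, but no $k$ distinct ones do. Define
$$c(x,\bar y)=0\iff\bar y=\bar0,\ \text{ or }\ x=0\text{ and }\bar y\le\bar u^j\text{ for some }j.$$

This function is monotone and belongs to $R_2$. Consider $k$ of its zeros. If all have $x=0$, they share that coordinate. Otherwise one has $\bar y=\bar0$, and the others lie below at most $k-1$ tuples $\bar u^j$. Again they share a coordinate of value $0$. Thus $c\in S_{00}^k$. For $k=2$ we have $c=(x\land\bigvee\bar y)\lor\bigwedge\bar y$, which is self-dual. In every case $c\in C$.

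Suppose that $\gamma\in\mathrm{PL}[G\cup\{\top\}]$ uses $x$ at most once and $\gamma\le c$. A subformula without $x$ defines a function in $S_0^k$, so it is false at no more than $k-1$ of the tuples $\bar u^j$. Since $\gamma(0,\bar u^j)=0$ for all $j$, the variable $x$ occurs in $\gamma$.

If its path to the root passes only through vetoes, then $\gamma\ge x$ by Lemma 2.1(2). This contradicts $c(1,\bar0)=0$.

Otherwise consider the node closest to the root that this path enters through an argument that is not a veto. The node has at most $r-1$ other arguments. By the choice of $N$, all of them are true at some $\bar u^j$. The node is then true at $(0,\bar u^j)$. Only vetoes lie above it, so $\gamma(0,\bar u^j)=1$ by Lemma 2.1(2). This contradicts $c(0,\bar u^j)=0$.

By Lemma 3.11, the chain of $c$ needs size $2^n$ over $G$. It has linear size over $G\cup\{c\}$. Repeating the construction gives a strictly increasing sequence of classes. ∎

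For ternary majority we have $r=3$, $k=2$ and $N=3$. The function $c$ is then the weighted majority from the introduction.

### 4.2. Reflexive structures

In this subsection, equivalence and $\preceq$ refer to reflexive structures. Lemmas 3.3–3.6 hold for this class with the same proofs.

**Theorem 4.2.** *Let $F$ and $G$ be bases of a clone $C$. Over reflexive structures, $F\preceq G$ if $C$ is degenerate or $\mu(F)\le\mu(G)$. Otherwise there is an exponential gap from $F$ to $G$. Thus $C$ has one succinctness class if it is monotone or affine, and exactly two otherwise.*

*Proof.* The gap is Proposition 3.10. Both values of $\mu$ occur in the clones that are neither monotone nor affine, as shown in Corollary 3.2. Lemmas 3.4 and 3.6 settle the degenerate clones and $D$. Let $C$ be any other clone, and assume $\mu(F)\le\mu(G)$.

Suppose $C\ne D_1$. Upper helpers exist by Proposition 3.7(1), so we only need a lower helper for each $\psi=f(\bar\alpha)$. If $\bot\in C$, use $\bot$. Otherwise $C\subseteq R_1$. If $\land\in C$, take the conjunction of the variables of $\psi$. By reflexivity it entails every formula over $R_1$ in these variables, which gives (L2).

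In the remaining case $C\subseteq S_0^2$, and (L3) holds by Lemma 2.1. Erase every $\Diamond$ in $\psi$ and replace each function $g$ by
$$g^\downarrow(\bar a)=\min_{\bar b\ge\bar a}g(\bar b),$$
which belongs to $C$. The resulting propositional formula entails $\psi$, by induction and because $\alpha\models\Diamond\alpha$. Fact C turns it into a helper. Now Lemma 3.6 applies.

Finally, let $C=D_1$. Use $p$ and $\zeta_m$ from the proof of Lemma 3.9, with $m$ the size of the formula to be translated, and take $\omega$ from Lemma 3.5(1). We claim that $f(\bar\alpha)\equiv\omega(\bar\alpha,\zeta_m,p)$.

Where $p$ and $\zeta_m$ differ, this follows from the choice of $\omega$ and self-duality. Where both are false, the profile is $\bar0$ and all $\alpha_j$ are false. Where both are true, all variables are true, and so are all $\alpha_j$ by reflexivity. Since $C\subseteq R_2$, the two sides agree in these cases too. Thus (∗) holds. ∎

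## 5. Conclusion

Local monotonicity determines the succinctness of a Boolean basis within its clone when both constants are available or the structures are reflexive. Over arbitrary structures, bases without $\bot$ also differ in their vetoes. This produces up to seven classes outside the wild clones, and each wild clone has an infinite hierarchy.

We have not described the whole succinctness order within a wild clone. In particular, we do not know whether every gap there is exponential. It also remains to carry out the classification with $\Box$ as a second primitive operator, and over transitive structures.
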